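# Cost Guarantees for Equal-Opportunity Ranking by a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal-Opportunity Ranking (EOR), introduced by Rastogi and Joachims, orders candidates so that every prefix contains nearly the same fraction of each group's expected relevance. Their main theorem states that, for two groups, every prefix of their greedy ranking is nearly as effective as the best selection that is equally fair. The existing proof constructs and verifies a dual solution of a linear program. We prove the same bound in a few lines, by asking how many review slots one group must give up for the other to gain. The bound is attained. We also show that the published extension to $G$ groups is false for $G=3$, and that the same exchange gives a corrected version with the best possible leading constant.

**Keywords:** fair ranking, equal opportunity, approximation guarantee, exchange argument

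## 1 Introduction

A ranking decides which candidates a reviewer with limited time will see. When a relevance model is less certain about one group than another, sorting by predicted relevance can hide almost all qualified members of that group. The EOR algorithm of Rastogi and Joachims [8] prevents this by keeping the groups' shares of expected relevance balanced. Its central guarantee says that no equally balanced selection finds many more relevant candidates. We argue that this guarantee comes down to one exchange rate.

For example, suppose that groups A and B contain 90 and 20 relevant candidates in expectation, and that the candidates near the cutoff have relevance probability 0.9 in A and 0.1 in B. Moving one review slot from B to A gains 0.8 relevant candidates. It also shifts the difference between the two shares by $0.9/90+0.1/20=0.015$. If that difference must start and end within $\pm0.003$, at most $0.006/0.015=0.4$ slots can move, for a gain of at most 0.32. Before normalization, this is exactly the bound of [8]. The calculation becomes a proof for arbitrary probabilities once we count the slots that a gain *requires*, rather than the slots actually moved.

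This paper contributes the following.

- A **short proof of the cost approximation guarantee** [8, Theorem 5.1], with the same constant and no added assumption. The complete argument is in Appendix B.1. We also prove its global form [8, Theorem 5.2].
- A **counterexample to the cost bound for multiple groups** [8, Theorem 6.1]. It has three groups and ten candidates, and does not depend on tie-breaking.
- A **corrected guarantee for $G$ groups**, which is the published bound without its factor $1/(G-1)$. No factor smaller than 1 can take its place.

As in [8], each prefix is compared with the best selection for that value of $k$. The counterexample affects only the multi-group cost bound. The fairness bounds of [8] hold as stated.

## 2 Related Works

*Guarantees for Fair Rankings*: The algorithm and the two-group theorems are due to [8], which contains the only earlier proof known to us. That proof forms the dual of a linear relaxation and proposes values for its $n+3$ variables. It then bounds the duality gap using three lemmas, with cases for the sign of a multiplier and for selected and unselected candidates. We keep its idea of comparing every candidate with the last one selected from the same group. Our inductions for the fairness bounds are condensed versions of those in [8]. Earlier greedy methods include FA\*IR [10] and the algorithm of Celis et al. [2], both of which constrain head counts. Rodolfa et al. [9] merge sorted lists to balance recall.

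*Threshold Rules and Equal Opportunity*: Group-specific thresholds are a standard tool for equal opportunity in classification [4, 5]. Corbett-Davies et al. [3] prove their optimality under related constraints by exchanging individuals within a group. Our inequality (3) is the classical step in the proof of the Neyman–Pearson lemma [7]. Bachmat and Livni Navon [1] study the price of equal opportunity under limited resources, measured against the unconstrained optimum. In ranking, that optimum is given by the Probability Ranking Principle [6].

What we add is the exchange *between* groups. It produces the constant of [8] directly, with no dual program and no certificate to guess or verify.

## 3 Cost and Fairness of a Selection

### 3.1 Shares, Cost, and Slack

There are $n$ candidates, partitioned into $G\ge2$ groups. Candidate $i$ is relevant with probability $p_i\in[0,1]$. Group $g$ has expected relevance $N_g=\sum_{i\in g}p_i>0$, written $nRel(g)$ in [8], and $N=\sum_gN_g$.

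A **selection** is a vector $X\in[0,1]^n$, and its size is $\sum_iX_i$. This covers subsets, identified with their indicator vectors, as well as the inclusion probabilities of stochastic policies. The **share** of group $g$, the **cost** to the decision maker, and the **slack** are

$$
s_g(X)=\frac1{N_g}\sum_{i\in g}p_iX_i,\qquad
c(X)=1-\frac1N\sum_ip_iX_i,\qquad
\delta(X)=\max_gs_g(X)-\min_gs_g(X).
$$

For two groups, $\delta=|s_A-s_B|$ is the absolute value of the signed slack in [8].

### 3.2 The EOR Algorithm

> **Algorithm 1 (EOR [8]).** Sort each group by decreasing $p_i$ and start with the empty ranking. Repeatedly consider the first unranked candidate of every group that has one, and append the candidate that gives the smallest slack. Break ties arbitrarily.

Fix $k$. Let $S$ be the set of the first $k$ candidates in this ranking, and let $\delta_k=\delta(S)$. Following [8], let $p_g$ be the probability of the last candidate of group $g$ in $S$, or of the group's first candidate if $S$ contains none. Since each group is taken in sorted order,

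$$
p_i\ge p_g\ \text{ for } i\in g\cap S,\qquad p_i\le p_g\ \text{ for } i\in g\setminus S. \tag{1}
$$

Put $q_g=p_g/N_g$ and $m_g=\max_{i\in g}p_i/N_g$. A ratio $|p_g-p_h|/(q_g+q_h)$ is read as $0$ when $p_g=p_h=0$.

## 4 Guarantees for EOR-Fair Rankings

In this section there are two groups, A and B. We first bound the cost at a given prefix and then bound the slack at all prefixes.

**Theorem 4.1 (Cost Guarantee at Prefix $k$).** Let

$$
\phi=\frac2N\cdot\frac{|p_A-p_B|}{q_A+q_B}.
$$

Every selection $X$ of size at most $k$ satisfies

$$
c(S)-c(X)\le\frac\phi2\,\big(\delta_k+\delta(X)\big).
$$

In particular, $c(S)-c(X)\le\phi\,\delta_k$ whenever $\delta(X)\le\delta_k$.

*Proof Sketch:* To gain relevance $tp_A$ in group A takes at least $t$ more slots. Removing them from B loses at least $tp_B$. The net gain is at most $t(p_A-p_B)$, while the difference of the shares moves by at least $t(q_A+q_B)$. The two slacks limit this movement, and hence limit $t$. Appendix B.1 gives the proof. ∎

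The last sentence of the theorem is Theorem 5.1 of [8], for both the integer program and its linear relaxation. Proposition 5.2 below shows that equality can hold.

**Theorem 4.2 (Cost and Fairness at All Prefixes).** Let $\delta_{max}=\frac12(m_A+m_B)$. Then $\delta_k\le\delta_{max}$ for every $k$. Moreover, $c(S)-c(X)\le\phi\,\delta_{max}$ for every selection $X$ of size at most $k$ with $\delta(X)\le\delta_{max}$.

*Proof Sketch:* The algorithm's two options move $s_A-s_B$ in opposite directions and land at most $2\delta_{max}$ apart. They cannot both leave $[-\delta_{max},\delta_{max}]$. Appendix B.2 gives the proof. ∎

This contains Theorem 5.2 of [8].

## 5 Extension to More Than Two Groups

For $G$ groups, sum the two-group expression over unordered pairs:

$$
\Phi=\frac2N\sum_{\{g,h\}}\frac{|p_g-p_h|}{q_g+q_h}.
$$

Theorem 6.1 of [8] asserts a cost gap of at most $\Phi\delta_k/(G-1)$. This assertion is false.

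**Proposition 5.1 (Counterexample for Three Groups).** Let the probabilities be

$$
A=[1,\,1,\,1,\,0.9],\qquad B=[0.1,\,0.1,\,0.1,\,0.1],\qquad C=[0.1,\,0.1],
$$

and let $k=6$. There is a set $X$ of six candidates with $\delta(X)<\delta_6$ and $c(S)-c(X)>\Phi\delta_6/2$.

Appendix C.1 verifies the example and locates the gap in the published proof. The bound becomes true when the division by $G-1$ is removed.

**Theorem 5.1 (Cost and Fairness for $G$ Groups).** For every $k$ we have $\delta_k\le\max_gm_g$, and every selection $X$ of size at most $k$ satisfies

$$
c(S)-c(X)\le\frac\Phi2\,\big(\delta_k+\delta(X)\big).
$$

In particular, the gap is at most $\Phi\delta_k$ whenever $\delta(X)\le\delta_k$.

*Proof Sketch:* Charge the slots required by each gaining group proportionally to the groups that lose slots. Each pair then obeys the estimate used for Theorem 4.1. For the slack, compare the algorithm's choice with serving the group that is furthest behind. Appendix C.2 gives the proof. ∎

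**Proposition 5.2 (Sharpness).** For every $G\ge2$ and $\gamma<1$, the bound $\Phi\delta_k$ cannot be replaced by $\gamma\,\Phi\delta_k$. For $G=2$ it is attained with a positive gap.

The instances are given in Appendix C.3.

## 6 Conclusion

The cost guarantee of EOR is the product of two quantities: the relevance gained per unit of imbalance when slots pass between groups, and the amount of imbalance available. The proof uses the algorithm only through (1), so it applies to any ranking that keeps each group sorted. The role of the greedy rule is to keep the slack small. With more groups the same reasoning applies pair by pair, and the resulting terms must be added without the factor $1/(G-1)$.

## A Notation Summary

| Symbol | Meaning |
|---|---|
| $S$, $X$ | EOR prefix of size $k$; competing selection of size at most $k$ |
| $N_g$, $N$ | expected relevance of group $g$; of all candidates |
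| $p_g$, $q_g=p_g/N_g$ | probability at the cutoff of group $g$; its share |
| $d_g=\sum_{i\in g}(X_i-S_i)$ | slots that group $g$ gains from $S$ to $X$ |
| $\Delta_g=\sum_{i\in g}p_i(X_i-S_i)$ | relevance that group $g$ gains from $S$ to $X$ |

By definition, $\Delta_g/N_g=s_g(X)-s_g(S)$. The definitions of size, cost, and slack therefore give, for all groups $g,h$,

$$
\sum_gd_g\le0,\qquad
c(S)-c(X)=\frac1N\sum_g\Delta_g,\qquad
\frac{\Delta_g}{N_g}-\frac{\Delta_h}{N_h}\le\delta_k+\delta(X). \tag{2}
$$

## B Proofs

### B.1 Proof of Theorem 4.1

By (1), $(p_i-p_g)(X_i-S_i)\le0$ for every $i\in g$. Summing over the group gives

$$
\Delta_g\le p_g\,d_g. \tag{3}
$$

If neither group gains relevance, then $c(S)\le c(X)$ and we are done. By symmetry, assume $\Delta_A>0$. Then $p_A>0$ by (3), and we set $t=\Delta_A/p_A>0$.

By (3) and (2), $t\le d_A\le-d_B$, so (3) gives $\Delta_B\le-tp_B$. Together with $\Delta_A=tp_A$ and (2), this yields

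$$
c(S)-c(X)\le\frac{t\,|p_A-p_B|}{N}
\qquad\text{and}\qquad
t\,(q_A+q_B)\le\delta_k+\delta(X).
$$

Substituting the second inequality into the first proves the theorem. ∎

### B.2 Proof of Theorem 4.2

Let $u=s_A-s_B$ for the current prefix. Initially $u=0$. Suppose that $|u|\le\delta_{max}$.

If one group is exhausted, its share is 1 and the other share moves toward 1, so $|u|$ does not increase. Otherwise the two options lead to $u+a$ and $u-b$, where $a,b\ge0$ and $a+b\le2\delta_{max}$. Either $u+a\le\delta_{max}$, or $u-b>\delta_{max}-a-b\ge-\delta_{max}$. So one option has slack at most $\delta_{max}$, and the algorithm does at least as well.

By induction, $\delta_k\le\delta_{max}$ for all $k$. The cost bound now follows from Theorem 4.1. ∎

## C Proofs for Multiple Groups

### C.1 Proof of Proposition 5.1

Measure shares in units of $1/156$. The candidates of A contribute $40,40,40,36$. Each candidate of B contributes 39, and each candidate of C contributes 78. The algorithm runs as follows.

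| Step | Slack if A | Slack if B | Slack if C | Shares after the step |
|---|---|---|---|---|
| 1 | 40 | **39** | 78 | (0, 39, 0) |
| 2 | **40** | 78 | 78 | (40, 39, 0) |
| 3 | 80 | 78 | **39** | (40, 39, 78) |
| 4 | 41 | **38** | 117 | (40, 78, 78) |
| 5 | **2** | 77 | 116 | (80, 78, 78) |
| 6 | 42 | **39** | 78 | (80, 117, 78) |

Thus $\delta_6=1/4$, $(p_A,p_B,p_C)=(1,0.1,0.1)$, and $(q_A,q_B,q_C)=(10/39,\,1/4,\,1/2)$. Since $q_A>1/4$,

$$
N\cdot\frac{\Phi\delta_6}{2}
=\frac14\left(\frac{0.9}{q_A+q_B}+\frac{0.9}{q_A+q_C}\right)
<\frac14\,(1.8+1.2)=0.75.
$$

Let $X$ consist of the first five ranked candidates and the candidate with probability 0.9. Its shares are $(116,78,78)$, so $\delta(X)=38/156<\delta_6$. Yet $N\big(c(S)-c(X)\big)=0.9-0.1=0.8$. ∎

The proof in [8, Appendix D.1] defines the multiplier $\lambda_k$ of the size constraint by $G$ expressions, one per group, and treats them as equal. They agree for two groups but need not agree for more. In this example they are approximately $0.62/N$, $0.32/N$, and $0.40/N$.

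### C.2 Proof of Theorem 5.1

*Cost.* Inequality (3) holds for any number of groups. Let $W=\{g:\Delta_g>0\}$ and $L=\{h:d_h<0\}$. We may assume that $W$ is nonempty. For $g\in W$, (3) gives $p_g>0$ and $0<t_g:=\Delta_g/p_g\le d_g$. Hence $W$ and $L$ are disjoint, and by (2),

$$
D:=\sum_{h\in L}|d_h|\ \ge\ \sum_{g\in W}t_g>0.
$$

For $g\in W$ and $h\in L$, put $t_{gh}=t_g|d_h|/D$. Then $\sum_ht_{gh}=t_g$ and $\sum_gt_{gh}\le|d_h|$. Using (3) for $h$,

$$
\Delta_g=p_g\sum_{h\in L}t_{gh},\qquad \Delta_h\le-p_h\sum_{g\in W}t_{gh}. \tag{4}
$$

No other group gains relevance, so adding these relations gives

$$
c(S)-c(X)\le\frac1N\sum_{g\in W,\,h\in L}t_{gh}\,|p_g-p_h|.
$$

Keeping one term of each sum in (4) and applying (2) gives $t_{gh}(q_g+q_h)\le\delta_k+\delta(X)$. Substitute this bound on $t_{gh}$. Each unordered pair occurs at most once, so the claimed inequality follows.

*Slack.* Exhausted groups have share 1. So, while candidates remain, some group $g$ of minimum share is not exhausted. Appending its next candidate does not lower the minimum share, and leaves $s_g$ at most $m_g$ above the old minimum. The algorithm does at least as well, so $\delta_{k+1}\le\max\{\delta_k,m_g\}$. Induction from $\delta_0=0$ completes the proof. ∎

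### C.3 Proof of Proposition 5.2

Let $r\ge2$. Give group A exactly $r$ candidates of probability 1, group B exactly $r$ candidates of probability $1/2$, and every other group one candidate of probability $1/2$. At $k=1$, groups A and B tie with slack $1/r$, and the algorithm may choose B.

A single candidate $X$ from A has the same slack, and

$$
N\big(c(S)-c(X)\big)=\frac12,\qquad
N\,\Phi\delta_1=\frac2r\left(\frac{1/2}{2/r}+(G-2)\frac{1/2}{1+1/r}\right)=\frac12+\frac{G-2}{r+1}.
$$

These quantities are equal for $G=2$. For every fixed $G$, their ratio tends to 1 as $r\to\infty$. ∎
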